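# The Release Capacity of Data-Driven Privacy Watchdogs under Group Lift Privacy

Claude

*Autonomous unpublished manuscript*

***Abstract*—A privacy watchdog publishes some records and erases the rest in order to bound the lift of a secret. We determine how much it can publish when the channel from secret to data is unknown. In our model, n i.i.d. records take values in fixed finite alphabets, the prior of the secret is known, and the watchdog reads the whole dataset, secrets included. A two-sided bound ε on the log-lift must hold for every channel, every output, and every group of at most τn records. For each τ ∈ (0,1) we give the optimal limiting release rate in closed form, and a watchdog that attains it for all channels at once. The rate is the same for every fixed ε > 0. If some data symbol is possible under all secrets, this rate is positive but strictly below the known-channel rate. It then drops further at ε = 0, where it vanishes exactly when τ is at least twice the smallest prior probability. For groups of size o(n), perfect privacy is attainable at the known-channel rate.**

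## I. Introduction

A curator holds $n$ records $(S_i,X_i)$ drawn independently from $P_{S,X}$. She would like to publish the $X_i$ and keep the $S_i$ secret. The *privacy watchdog* of Hsu, Asoodeh and Calmon [1] tells her to publish a symbol $x$ when the log-lift $\log(P_{S|X}(s|x)/P_S(s))$ lies in $[-\varepsilon,\varepsilon]$ for every $s$. The privacy analysis in [1] takes the lift as known, while the implementation estimates it with a neural network. Suppose that the curator may replace the estimator and the threshold by any procedure. How much can she publish if the lift bound must hold exactly, whatever the channel $W=P_{X|S}$ is?

A fixed rule treats the records separately, so one person's secret says nothing about another's, even after the release. A rule fitted to the dataset couples the records. We therefore bound the lift between the entire release and the secrets of any $t$ records.

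If $W$ is known, all $n$ secrets can be protected perfectly. Publish a record $(s,x)$ with probability $\min_{s'}W(x|s')/W(x|s)$. The output is independent of the secrets, and the expected fraction published is

$$D(W)\triangleq\sum_x\min_sW(x|s). \tag{1}$$

This rule and its optimality under perfect privacy appear in Ye, Cho and El Rouayheb [2].

In this paper, we find what replaces (1) when $W$ is unknown, $P_S$ is known, the alphabets are finite, and $t/n\to\tau\in(0,1)$. The converse covers every rule that publishes or erases each record, and a single watchdog meets it for every $W$. When $D(W)>0$ and $\tau$ is small, the loss is of order $\tau$ for every fixed $\varepsilon>0$, and of order $\sqrt\tau$ for $\varepsilon=0$. For instance, let $S$ and $X$ be independent fair bits, so that an informed curator could publish everything. To protect every group of 1% of the records, a data-driven watchdog must asymptotically erase 3% of them if $\varepsilon>0$, and over 30% if $\varepsilon=0$.

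For known distributions, the watchdog has been sharpened by computing the exact leakage of the flagged symbols [3] and by merging them in groups [4]. Letting it read the secrets is proposed as future work in [3]. For unknown distributions, [5] bounds the error of a trimmed lift estimator, [6], [7] give single-record guarantees that hold with high probability over the sample, and [2] bounds the leakage caused by a wrong model. To our knowledge, no optimal release rate was known for an exact lift guarantee under an unknown channel.

Several of our tools are borrowed. Requiring privacy over a class of distributions follows the Pufferfish framework [8], and exact simulation from samples of an unknown law is the theme of Bernoulli factories [9]. Krawtchouk polynomials enter as in Tietäväinen's covering-radius bound [10]. Duality was used in [11], [12] to build $t$-wise independent distributions with restricted weights. Our polynomial tail bound follows the potential-theoretic method of [13], [14].

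Section II gives the model and the main theorem. Section III develops the converse, and Section IV constructs the optimal watchdog and evaluates an example.

### A. Notation

The alphabets $\mathcal S,\mathcal X$ are fixed and finite, each with at least two elements. The prior $\pi=P_S$ is fixed, known and positive. We write $N_s$ for the number of records with secret $s$, and $N_{s,x}$ for the number equal to $(s,x)$. For $T\subseteq[n]$, $S_T=(S_i)_{i\in T}$. A function of $S^n$ has *degree at most* $t$ if it is a sum of functions of at most $t$ coordinates each. Logarithms are natural, and $q=1-p$ throughout.

## II. Universal Lift Privacy

### A. Universal Watchdogs

**Definition 1.** A *watchdog* is a randomized map from $(S^n,X^n)$ to a string $Y^n$ with $Y_i\in\{X_i,\perp\}$. For $1\le t\le n$, it is *$(\varepsilon,t)$-universal* if

$$e^{-\varepsilon}\le\frac{\Pr(S_T=s_T\mid Y^n=y)}{\Pr(S_T=s_T)}\le e^{\varepsilon} \tag{2}$$

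for every channel $W$, every $T$ with $|T|\le t$, every $s_T$, and every $y$ of positive probability. Its *rate* at $W$ is $\frac1n\sum_x\mathbb E R_x$, where $R_x=|\{i:Y_i=x\}|$.

Condition (2) protects erased records as well as published ones. It also bounds by $2\varepsilon$ the absolute log-lift of one secret for an adversary who knows up to $t-1$ others. At $\varepsilon=0$ the two requirements are equivalent.

### B. Two Edge Functions

The answer depends on how many ones a string of $r$ bits must be allowed to contain if any $t$ of its bits are to look i.i.d. Bernoulli$(p)$. For real $r,t\ge0$ and $p\in(0,1)$, set $b_+(r,t,p)=b_0(r,t,p)=r$ if $r\le t$. For $r>t$, set

$$b_+(r,t,p)\triangleq t+p(r-t),$$

$$b_0(r,t,p)\triangleq\begin{cases}\left(\sqrt{p(r-t/2)}+\sqrt{qt/2}\right)^2,&t\le2r\min\{p,q\},\\ t+\min\{2p,1\}(r-t),&\text{otherwise.}\end{cases}$$

Both functions are continuous, homogeneous of degree one in $(r,t)$, and strictly increasing in $r$. Both lie between $pr$ and $r$. The first is the mean number of ones after $t$ bits are forced to one. The second plays the same role when forcing is replaced by a reweighting of degree $t$.

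**Lemma 1.** *Let $I\subseteq[n]$ have $r$ elements, let $\mathcal A\subset\mathcal S$ have probability $p\in(0,1)$, and let $Z=|\{i\in I:S_i\in\mathcal A\}|$.*

1) *If $t\ge1$, $\Delta>0$ and $\eta\triangleq(n+1)e^{-\Delta^2/n}\le1/2$, then every $f$ of degree at most $t$ satisfies*
$$\mathbb E\big[|f|\,1_{\{Z\ge b_0(r,t,p)+\Delta\}}\big]\le2\eta\,\mathbb E|f|.$$
2) *If $0\le t\le r$, there is a function $g\ge0$ of the indicators $1_{\{S_i\in\mathcal A\}}$, $i\in I$, of degree at most $t$, with $\mathbb Eg=1$ and $\mathbb E[gZ]\ge b_0(r,t,p)-O(n^{3/4})$, uniformly in $r$ and $t$.*

*Proof.* See Appendix A. □

### C. The Release Capacity

We consider two regimes. In the *perfect regime*, $\varepsilon=0$ and $b=b_0$. In the *positive regime*, $b=b_+$ and $\varepsilon=\varepsilon_n>0$ satisfies $\varepsilon_n+\log(1/\varepsilon_n)=o(n)$. This includes every constant $\varepsilon>0$.

Given $\tau\in[0,1)$, let $\rho_s$ be the inverse of $r\mapsto b(r,\tau,\pi_s)$, and define

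$$\lambda_s\triangleq1-b(1,\tau,1-\pi_s),\qquad C(\tau,W)\triangleq\sum_x\min_s\rho_s\big(\lambda_sW(x|s)\big). \tag{3}$$

We write $C_0$ and $C_+$ to distinguish the regimes.

**Theorem 1.** *Let $t/n\to\tau\in(0,1)$. In either regime:*

1) *For every sequence of $(\varepsilon,t)$-universal watchdogs and every $W$, the limit superior of the rate is at most $C(\tau,W)$.*
2) *There is a sequence of $(\varepsilon,t)$-universal watchdogs whose rate tends to $C(\tau,W)$ for every $W$.*

*Part 2 also holds for $\tau=0$, where $C(0,W)=D(W)$.*

*Proof.* Part 1 is proved in Appendix E. Part 2 is Proposition 2. □

In the positive regime, (3) reads

$$C_+(\tau,W)=\sum_x\min_s\max\left\{(1-\tau)P_{S,X}(s,x),\ (1-\tau)W(x|s)-\tau\frac{1-\pi_s}{\pi_s}\right\}.$$

Thus even an allowance of $e^{o(n)}$ on the lift yields no more rate than an arbitrarily small constant $\varepsilon$.

**Corollary 1.** *Suppose that $D(W)>0$ and $\tau\in(0,1)$. Then*

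1) *$C_0(\tau,W)<C_+(\tau,W)<D(W)$.*
2) *$C_0(\tau,W)=0$ if and only if $\tau\ge2\min_s\pi_s$.*
3) *For fixed $W$ and $\tau\to0$, $D-C_+=\Theta(\tau)$ and $D-C_0=\Theta(\sqrt\tau)$.*

*Proof.* See Appendix B. □

The case $\tau=0$ allows a direct comparison with [1]. A symbol that passes the lift threshold $\varepsilon$ has $\min_sW(x|s)\ge e^{-\varepsilon}P_X(x)$. Hence our watchdog, which reads the secrets but does not know $W$, asymptotically publishes at least $e^{-\varepsilon}$ times as much as the threshold rule with the true lift. It does so with no leakage about any group of $t=o(n)$ records.

## III. Limits of Data-Driven Watchdogs

Because (2) holds for all channels, it constrains a watchdog on each individual dataset.

**Lemma 2.** *Suppose that an $(\varepsilon,t)$-universal watchdog can publish exactly $r$ copies of $x$ on a dataset with $N_{s,x}=c$. Then there is a distribution on $\{0,1\}^r$, supported on strings with at most $c$ ones, under which every pattern on at most $t$ coordinates has probability within a factor $e^{\pm\varepsilon}$ of its i.i.d. Bernoulli$(\pi_s)$ probability.*

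*Proof.* See Appendix C. □

Already for $t=1$, taking means gives $N_{s,x}\ge e^{-\varepsilon}\pi_sR_x$. In particular, no estimator can justify publishing a symbol that has not been observed with every secret.

This also shows why some knowledge of $\pi$ is needed. Any nonempty release reveals that each secret value occurs in the dataset, so (2) forces $ne^{\varepsilon}\pi_s\ge1$. A watchdog that is valid for all priors therefore publishes nothing.

For large groups, Lemma 2 gives a stronger bound.

**Proposition 1.** *Let $t/n\to\tau\in(0,1)$. In either regime there is $\delta_n=o(n)$ such that, on every dataset, every possible output of an $(\varepsilon,t)$-universal watchdog satisfies*

$$b(R_x,t,\pi_s)\le N_{s,x}+\delta_n\qquad\text{for all }s,x. \tag{4}$$

*Proof.* See Appendix D. □

Inequality (4) accounts for $\rho_s$ in (3). The factor $\lambda_s$ has a separate cause. A reweighting of degree $t$ can lower the frequency of $s$ from $\pi_s$ to $\lambda_s$, and (2) forces the watchdog to publish as much on these depleted datasets as on typical ones.

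## IV. An Optimal Watchdog from Data

### A. The Mechanism

The watchdog sets aside a fixed number of records for each secret and plans its output from those records alone. The plan is then exactly independent of the secrets. What remains is to conceal the rare event that the plan cannot be carried out.

Let $\beta=1/(4n)$ in the perfect regime and $\beta=\min\{1/(4n),\varepsilon^2\}$ in the positive regime. Set

$$\Delta=\sqrt{n\log\frac{2(n+1)|\mathcal S|(|\mathcal X|+1)}{\beta}}=o(n),$$

$$\ell_s=\max\{0,\lfloor n-b(n,t,1-\pi_s)-\Delta\rfloor\},\qquad B_s(r)=\min\{r,\ b(r,t,\pi_s)+\Delta\}.$$

A *template* is a string $v\in(\mathcal X\cup\{\perp\})^n$. Let $r_x$ be its number of copies of $x$, and let $M_{s,x}=|\{i:s_i=s,\ v_i=x\}|$. The secret strings *compatible* with $v$ form the set

$$\mathcal G_v=\{s^n:\ N_s\ge\ell_s\text{ and }M_{s,x}\le B_s(r_x)\text{ for all }s,x\}.$$

**Lemma 3.** *There are functions $a_v:\mathcal S^n\to[0,1]$ that vanish outside $\mathcal G_v$, depend only on the joint type of $(s^n,v)$, and satisfy the following for all $|T|\le t$:*

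1) *In the perfect regime, $\mathbb E[a_v\mid S_T]=1-\beta$.*
2) *In the positive regime, $(1-\beta)(1-\sqrt\beta)\le\mathbb E[a_v\mid S_T]\le1-\sqrt\beta$.*

*Proof.* See Appendix F. □

The watchdog proceeds in three steps.

1. If $N_s<\ell_s$ for some $s$, erase everything. Otherwise, for each $s$, choose a uniformly random *pool* of $\ell_s$ records with secret $s$. Let $c_{s,x}$ count the pool records equal to $(s,x)$.
2. Let $r_x$ be the largest integer $r\ge0$ with $B_s(r)\le c_{s,x}$ for all $s$. Draw a template $V$ uniformly among those with $r_x$ copies of each $x$.
3. Accept $V$ with probability $a_V(s^n)$, and erase everything otherwise. On acceptance, publish for each $(s,x)$ a uniformly random set of $M_{s,x}$ pool records equal to $(s,x)$, and erase the rest.

Step 2 is well defined because $\pi_sr_x\le c_{s,x}$ and $\ell_s\le n\pi_s$ give $\sum_xr_x\le n$. Step 3 is well defined because acceptance implies $M_{s,x}\le B_s(r_x)\le c_{s,x}$.

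**Proposition 2.** *This watchdog is $(\varepsilon,t)$-universal for every $n$. If $t/n\to\tau\in[0,1)$, its rate tends to $C(\tau,W)$ for every $W$.*

*Proof.* See Appendix G. □

### B. A Numerical Example

Let $S$ and $X$ be independent fair bits, so that $D(W)=1$. Then $C_+=\max\{(1-\tau)/2,\,1-3\tau\}$. With $\lambda=(1-\sqrt{\tau(2-\tau)})/2$, we have $C_0=\lambda$ if $\lambda\le2\tau$, and $C_0=2\lambda+2\tau-2\sqrt{2\lambda\tau}$ otherwise.

| Group fraction $\tau$ | 0.001 | 0.01 | 0.1 | 0.5 |
|---|---|---|---|---|
| Known channel | 1 | 1 | 1 | 1 |
| Unknown channel, $\varepsilon>0$ | 0.997 | 0.970 | 0.700 | 0.250 |
| Unknown channel, $\varepsilon=0$ | 0.895 | 0.694 | 0.289 | 0.067 |

TABLE I: Optimal limiting release rates for independent fair bits.

The converse uses the erasure model and the two-sided, worst-case form of lift privacy adopted in [1]. We make no optimality claim for one-sided bounds, for guarantees with a failure probability, or for $\varepsilon>0$ with $t=o(n)$.

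## References

[1] H. Hsu, S. Asoodeh, and F. P. Calmon, "Information-theoretic privacy watchdogs," in *Proc. IEEE ISIT*, 2019.

[2] F. Ye, H. Cho, and S. El Rouayheb, "Mechanisms for hiding sensitive genotypes with information-theoretic privacy," arXiv:2007.05139.

[3] P. Sadeghi, N. Ding, and T. Rakotoarivelo, "On properties and optimization of information-theoretic privacy watchdog," arXiv:2010.09367.

[4] M. A. Zarrabian, N. Ding, and P. Sadeghi, "On the lift, related privacy measures, and applications to privacy-utility tradeoffs," arXiv:2303.01017.

[5] H. Hsu, S. Asoodeh, and F. P. Calmon, "Obfuscation via information density estimation," arXiv:1910.08109.

[6] M. Diaz, H. Wang, F. P. Calmon, and L. Sankar, "On the robustness of information-theoretic privacy measures and mechanisms," arXiv:1811.06057.

[7] L. Grosse, S. Saeidian, T. J. Oechtering, and M. Skoglund, "Privacy mechanism design based on empirical distributions," arXiv:2509.22428.

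[8] D. Kifer and A. Machanavajjhala, "Pufferfish: A framework for mathematical privacy definitions," *ACM Trans. Database Syst.*, 2014.

[9] M. S. Keane and G. L. O'Brien, "A Bernoulli factory," *ACM Trans. Model. Comput. Simul.*, 1994.

[10] A. Tietäväinen, "An upper bound on the covering radius as a function of the dual distance," *IEEE Trans. Inf. Theory*, 1990.

[11] L. Bazzi, "On the tightness of Tietäväinen's bound for distributions with limited independence," arXiv:1707.00552.

[12] R. Boppana, J. Håstad, C. H. Lee, and E. Viola, "Bounded independence versus symmetric tests," *ACM Trans. Comput. Theory*, 2019.

[13] M. Lachance, E. B. Saff, and R. S. Varga, "Inequalities for polynomials with a prescribed zero," *Math. Z.*, 1979.

[14] H. N. Mhaskar and E. B. Saff, "Where does the sup norm of a weighted polynomial live?" *Constr. Approx.*, 1985.

[15] R. Koekoek, P. A. Lesky, and R. F. Swarttouw, *Hypergeometric Orthogonal Polynomials and Their q-Analogues*. Springer, 2010.

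## Appendix

### A. Proof of Lemma 1

**Part 1.** If $r\le t$, the event is empty. Assume $1\le t<r$, and put $m=r-t$ and $\kappa=q-p$.

*Step 1: a derivative bound.* Let $F\ne0$ be a polynomial of degree at most $r$ that is divisible by $(q+p\zeta)^m$. Let $\zeta_0=e^{\mathrm i\theta_0}$ maximize $|F|$ on the unit circle. We claim that

$$\operatorname{Re}\frac{\zeta_0F'(\zeta_0)}{F(\zeta_0)}\le b_0(r,t,p). \tag{5}$$

The left side is the outward radial derivative of $\log|F|$ at $\zeta_0$. Normalize $|F(\zeta_0)|=1$, and let

$$\Lambda(\theta)=|q+pe^{\mathrm i\theta}|^2=1-4pq\sin^2(\theta/2).$$

This function decreases from $1$ to $\kappa^2$ on $[0,\pi]$.

Suppose first that $m\le|\kappa|r$, so that $b_0=r-m\max\{\kappa,0\}$. If $\kappa<0$, then (5) follows from the bound $|F(\zeta)|\le|\zeta|^r$ for $|\zeta|\ge1$. If $\kappa>0$, the maximum principle outside the disc gives

$$|F(\zeta)|\le|\zeta|^r\left|\frac{q+p\zeta}{p+q\zeta}\right|^m,\qquad|\zeta|\ge1,$$

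with equality at $\zeta_0$. The radial derivative is therefore at most $r-m\kappa/\Lambda(\theta_0)\le r-m\kappa$.

Now suppose that $m>|\kappa|r$. Choose $\alpha\in(0,\pi)$ with $r^2\Lambda(\alpha)=m^2$, and let $\Gamma=\{e^{\mathrm i\theta}:|\theta|\le\alpha\}$. Define

$$\sigma(\zeta)=\sqrt{r^2(q+p\zeta)(p+q\zeta)-m^2\zeta},\qquad H(\zeta)=\frac r2+\frac{\sqrt{pq}\,(1+\zeta)\sigma(\zeta)-m\kappa\zeta}{2(q+p\zeta)(p+q\zeta)}.$$

The radicand vanishes at $e^{\pm\mathrm i\alpha}$. We take the branch that is analytic off $\Gamma$ and satisfies $\sigma\sim r\sqrt{pq}\,\zeta$ at infinity. It is negative on $(-\infty,1)$, so

$$\sigma(0)=-r\sqrt{pq},\qquad\sigma(-q/p)=-m\sqrt{q/p},\qquad\sigma(-p/q)=-m\sqrt{p/q}.$$

Substitution shows that $H(0)=0$, that $H(\infty)=r$, and that $H(\zeta)/\zeta$ has a simple pole of residue $m$ at $-q/p$. When $p\ne q$, the singularity at $-p/q$ is removable.

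The complement of $\Gamma$ in the Riemann sphere is simply connected, and the residues are real. Hence $U=\operatorname{Re}\int H(\zeta)\,d\zeta/\zeta$ is single-valued there. It is harmonic apart from the singularities $m\log|\zeta+q/p|$ at $-q/p$ and $r\log|\zeta|$ at infinity.

On the two sides of $\Gamma$, $H$ has the bounded real boundary values

$$\frac r2+\frac{\pm\sqrt{pq}\cos(\theta/2)\sqrt{r^2\Lambda-m^2}-m\kappa/2}{\Lambda}. \tag{6}$$

So $U$ extends continuously to $\Gamma$ and is constant on it. Take this constant to be zero. Then $\log|F|-U$ is subharmonic off $\Gamma$, including at $-q/p$ and infinity, and is at most zero on $\Gamma$. Therefore $\log|F|\le U$.

For $\alpha<\theta<\pi$ we have $\sigma(e^{\mathrm i\theta})=\mathrm ie^{\mathrm i\theta/2}\sqrt{m^2-r^2\Lambda}$, where the sign is fixed by $\sigma(-1)<0$. Thus

$$\frac d{d\theta}U(e^{\mathrm i\theta})=-\operatorname{Im}H=-\frac{\sqrt{pq}\cos(\theta/2)\sqrt{m^2-r^2\Lambda}}{\Lambda}<0.$$

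By conjugate symmetry, $U<0$ on the unit circle outside $\Gamma$. Hence $\zeta_0\in\Gamma$, and $\log|F|=U$ at $\zeta_0$. Comparing radial derivatives bounds the left side of (5) by (6) with the plus sign.

Put $A=\sqrt{1-\kappa^2}$, $B=\sqrt{1-m^2/r^2}$ and $u=1-\Lambda(\theta_0)$, so that $0\le u\le\min\{A^2,B^2\}$. The bound just obtained equals

$$\frac r2\left(1+\frac{\sqrt{(A^2-u)(B^2-u)}-\kappa m/r}{1-u}\right).$$

The square root is at most $AB-u$, and $AB-\kappa m/r\le1$ by Cauchy–Schwarz. The expression is therefore at most

$$\frac r2\left(1+AB-\frac{\kappa m}r\right)=b_0(r,t,p), \tag{7}$$

which proves (5).

*Step 2: one variable.* Let $\mu$ be the Binomial$(r,p)$ law, and let $\varphi$ be a polynomial of degree at most $t$. We show that, for integers $w$ with $b_0\le w\le r$,

$$\mu(w)|\varphi(w)|\le e^{-(w-b_0)^2/r}\sum_{j=0}^r\mu(j)|\varphi(j)|. \tag{8}$$

Assume $\varphi\neq0$, and let $F(\zeta)=\sum_j\mu(j)\varphi(j)\zeta^j$. The falling factorial $\varphi(j)=(j)_k$ gives $F=(r)_k(p\zeta)^k(q+p\zeta)^{r-k}$. By linearity, $(q+p\zeta)^m$ always divides $F$.

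The function $L(\xi)=\log\max_{|\zeta|=1}|F(e^\xi\zeta)|$ is convex by the three-circles theorem. Applying (5) to $F(e^\xi\zeta)$ gives $L'(\xi)\le b_0(r,t,p_\xi)$ almost everywhere, where $p_\xi=pe^\xi/(q+pe^\xi)$.

Along this path, $d\kappa/d\xi=-A^2/2$. So (7) has derivative $\frac r4A(\kappa B+Am/r)\le r/4$, and the other branch of $b_0$ has derivative at most $m/2$. Consequently,

$$L(\xi)\le L(0)+b_0(r,t,p)\,\xi+r\xi^2/4,\qquad\xi\ge0.$$

Cauchy's estimate gives $\mu(w)|\varphi(w)|\le e^{L(\xi)-w\xi}$, and $e^{L(0)}\le\sum_j\mu(j)|\varphi(j)|$. Taking $\xi=2(w-b_0)/r$ proves (8).

*Step 3: many variables.* Fix an integer $w$ with $b_0+\Delta\le w\le r$, and draw $S^n$ conditioned on $Z=w$. For $j\le w$, keep a uniformly random $j$-subset of the $w$ counted coordinates, and resample the other $w-j$ from $\pi(\cdot\mid\mathcal A^c)$. The resulting string $S^{(j)}$ has the law of $S^n$ given $Z=j$. Let

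$$\varphi(j)=\mathbb E\big[\operatorname{sgn}f(S^n)\,f(S^{(j)})\big].$$

Among $k\le t$ specified counted coordinates, a given set of $l$ is exactly the set kept with probability $(j)_l(w-j)_{k-l}/(w)_k$. Hence $\varphi$ extends to a polynomial of degree at most $t$. Moreover, $|\varphi(j)|\le\mathbb E[|f|\mid Z=j]$ for $j\le w$, with equality at $j=w$.

Let $\Sigma=\sum_{j\le r}\mu(j)|\varphi(j)|$. Bounding the terms with $j>w$ by (8) gives $\Sigma\le\mathbb E|f|+\eta\Sigma$, so $\Sigma\le2\mathbb E|f|$. By (8) again,

$$\mathbb E\big[|f|1_{\{Z=w\}}\big]\le2e^{-\Delta^2/n}\,\mathbb E|f|.$$

Summing over $w$ proves Part 1.

**Part 2.** Write $e(r,d)=(\sqrt{p(r-d)}+\sqrt{qd})^2$. There are real $j,d\ge0$ with $j+2d\le t$ and $b_0(r,t,p)=j+e(r-j,d)$:

- If $t\le2r\min\{p,q\}$, take $j=0$ and $d=t/2$.
- Otherwise, if $p\ge1/2$, take $j=0$ and $d=qr$.
- Otherwise, take $j=(t-2pr)/(q-p)$ and $d=p(r-j)$.

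Round $j$ and $d$ down, at a cost of $O(\sqrt n)$, and put $r'=r-j$. The orthonormal Krawtchouk polynomials of $Z'\sim\text{Binomial}(r',p)$ satisfy [15]

$$zK_k=\omega_{k+1}K_{k+1}+\big(p(r'-k)+qk\big)K_k+\omega_kK_{k-1},\qquad\omega_k=\sqrt{pqk(r'-k+1)}.$$

Let $h=\lceil\sqrt n\rceil$. If $d\ge h$, set $\psi=h^{-1/2}\sum_{k=d-h+1}^dK_k$. Then $\mathbb E\psi(Z')^2=1$ and

$$\mathbb E[Z'\psi(Z')^2]=\frac1h\sum_{k=d-h+1}^d\big(p(r'-k)+qk\big)+\frac2h\sum_{k=d-h+2}^d\omega_k=e(r',d)+O(n^{3/4}).$$

If $d<h$, the choice $\psi=1$ gives the same estimate. With $z_1,\dots,z_r$ denoting the indicators, take

$$g=p^{-j}z_1\cdots z_j\,\psi(z_{j+1}+\dots+z_r)^2.$$

It has degree at most $j+2d$ and mean one, and $\mathbb E[gZ]=j+\mathbb E[Z'\psi(Z')^2]$.

### B. Proof of Corollary 1

For $r>t>0$ we have $b_0>b_+>pr$. This is immediate on the second branch of $b_0$. On the first,

$$b_0-b_+=\sqrt{pqt(2r-t)}-t/2>0,$$

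because $4pq\ge2\min\{p,q\}\ge t/r$. Hence $\lambda_s$ is strictly smaller in the perfect regime than in the positive one, where it is below $\pi_s$. Likewise, $\rho_s(c)$ is no larger in the perfect regime than in the positive one, where it is at most $c/\pi_s$. Since some $x$ has $\min_sW(x|s)>0$, Part 1 follows.

For the same reason, $C_0=0$ exactly when some $\lambda_s$ vanishes. By the definition of $b_0$, this happens exactly when $\tau\ge2\pi_s$ for some $s$.

Finally, fix $w>0$ and let $\tau\to0$. Then $w-\rho_s(\lambda_sw)$ equals $\tau(w+(1-\pi_s)/\pi_s)$ in the positive regime, and $\sqrt{2\tau(1-\pi_s)/\pi_s}\,(w+\sqrt w)+O(\tau)$ in the perfect regime. This gives Part 3.

### C. Proof of Lemma 2

Let $y$ be the output in question, and let $I=\{i:y_i=x\}$. For $u\in(0,1)$, define $W_u(x|s)=u$, spread the rest of row $s$ evenly, and make the other rows uniform. Every dataset has positive probability under $W_u$, and hence so does $y$.

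Given $Y^n=y$, a dataset $\mathcal D$ has posterior weight proportional to $u^{N_{s,x}(\mathcal D)}\Pr(y\mid\mathcal D)$, times a factor that has a positive limit as $u\to0$. The posterior therefore converges. Its limit is supported on the datasets that minimize $N_{s,x}$ among those that can produce $y$, and this minimum is at most $c$.

Consider the law of $(1_{\{S_i=s\}})_{i\in I}$ under the limit. Since $X_i=x$ on $I$, the string has at most $c$ ones. The bounds on its patterns follow by summing (2) over secret values and letting $u\to0$.

### D. Proof of Proposition 1

Write $r=R_x$, $c=N_{s,x}$ and $p=\pi_s$. Let $\nu$ be the distribution from Lemma 2, averaged over permutations of the coordinates. The all-ones pattern on $\min\{r,t\}$ coordinates has positive probability, so $c\ge\min\{r,t\}$. Since $b\le r$, we may assume $t\le c<r$.

In the perfect regime, take $g$ from Lemma 1(2) with $t-1$ in place of $t$. Both $g$ and $gZ$ have degree at most $t$, so their means under $\nu$ equal their i.i.d. means. Therefore

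$$c\ge\mathbb E_\nu[gZ]\ge b_0(r,t-1,p)-O(n^{3/4})=b_0(r,t,p)-o(n).$$

In the positive regime, let $P_j$ be the probability under $\nu$ that the first $j$ bits are ones. By exchangeability, $P_{j+1}/P_j\le(c-j)/(r-j)$ for $j<t$. Let $h=\lceil\sqrt{(1+\varepsilon)n}\rceil=o(n)$, which is at most $t$ for large $n$. Then

$$e^{-2\varepsilon}p^h\le\frac{P_t}{P_{t-h}}\le\left(\frac{c-t+h}{r-t}\right)^h.$$

Thus

$$c\ge t-h+pe^{-2\varepsilon/h}(r-t)\ge b_+(r,t,p)-h-2\varepsilon n/h.$$

In both regimes the error is $o(n)$, uniformly in $r$.

### E. Proof of Theorem 1, Part 1

Fix $W$, $s$, $x$ and $\gamma>0$. Let $\mathcal E$ be the event

$$R_x/n>\rho_s\big(\lambda_sW(x|s)\big)+\gamma.$$

It suffices to prove $\Pr(\mathcal E)\to0$, since the alphabets are finite and $R_x\le n$. By (4) and the continuity and strict monotonicity of $b$, there is $\gamma'>0$ such that, for large $n$, $\mathcal E$ implies

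$$N_{s,x}/n\ge\lambda_sW(x|s)+\gamma'. \tag{9}$$

In the positive regime, condition on $S_1=\dots=S_t=s'$ for some $s'\ne s$. Then $N_{s,x}$ is Binomial$(n-t,\pi_sW(x|s))$, with mean $n\lambda_sW(x|s)+o(n)$. By Hoeffding's inequality, (9) has conditional probability $e^{-\Omega(n)}$. Since $\mathcal E$ depends only on $Y^n$, (2) gives

$$\Pr(\mathcal E)\le e^\varepsilon\Pr(\mathcal E\mid S_1=\dots=S_t=s')\le e^{\varepsilon-\Omega(n)}\to0.$$

In the perfect regime, take $g$ from Lemma 1(2) with $I=[n]$ and $\mathcal A=\mathcal S\setminus\{s\}$, so that $Z=n-N_s$. Let $\widetilde P$ be the joint law of $(S^n,X^n,Y^n)$ reweighted by $g(S^n)$. By (2), $\mathbb E[g\mid Y^n]=1$, and so $\widetilde P(\mathcal E)=\Pr(\mathcal E)$.

Under $\widetilde P$, the bounded variable $Z/n$ has mean at least $1-\lambda_s-o(1)$. By Lemma 1(1) with $f=g$ and $\Delta=n^{3/4}$, it is at most $1-\lambda_s+o(1)$ with probability tending to one. Hence $N_s/n\to\lambda_s$ in $\widetilde P$-probability.

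The reweighting does not change the law of $X^n$ given $S^n$. Therefore $N_{s,x}/n\to\lambda_sW(x|s)$ in $\widetilde P$-probability, and (9) gives $\widetilde P(\mathcal E)\to0$.

### F. Proof of Lemma 3

The complement of $\mathcal G_v$ is covered by $|\mathcal S|(|\mathcal X|+1)$ events of the form $\{Z\ge b(|I|,t,p)+\Delta\}$, in the notation of Lemma 1. For the constraint on $N_s$, take $I=[n]$ and $\mathcal A=\mathcal S\setminus\{s\}$. For the constraint on $M_{s,x}$, take $I=\{i:v_i=x\}$ and $\mathcal A=\{s\}$.

In the positive regime, the conditional mean of $Z$ given any $t$ or fewer secrets is at most $b_+(|I|,t,p)$. Hoeffding's inequality bounds the conditional probability of each event by $e^{-2\Delta^2/n}$. Hence $\Pr(\mathcal G_v^c\mid S_T)\le\beta$, and we take $a_v=(1-\sqrt\beta)1_{\mathcal G_v}$.

In the perfect regime, Lemma 1(1) gives $\mathbb E[|f|1_{\mathcal G_v^c}]\le\beta\,\mathbb E|f|$ for all $f$ of degree at most $t$. We seek $a_v$ with $0\le a_v\le1_{\mathcal G_v}$ and

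$$\mathbb E[a_vf]=(1-\beta)\mathbb Ef\qquad\text{for all such }f. \tag{10}$$

The functionals $f\mapsto\mathbb E[af]$ with $0\le a\le1_{\mathcal G_v}$ form a compact convex set. By separation, (10) is solvable if $(1-\beta)\mathbb Ef\le\mathbb E[f_+1_{\mathcal G_v}]$ for every $f$ of degree at most $t$, where $f_\pm$ are the positive and negative parts of $f$.

Write $J_\pm=\mathbb E[f_\pm1_{\mathcal G_v}]$ and $J=\mathbb E[|f|1_{\mathcal G_v^c}]$. The tail bound says that $(1-\beta)J\le\beta(J_++J_-)$. Therefore

$$(1-\beta)\mathbb Ef\le(1-\beta)(J_+-J_-+J)\le J_+-(1-2\beta)J_-\le J_+,$$

as required. Taking $f=1_{\{S_T=s_T\}}$ in (10) gives the stated conditional mean.

Finally, choose one template of each type, average its $a_v$ over the permutations fixing $v$, and transport the result to the other templates of that type. This preserves (10) and the support condition, and makes $a_v(s^n)$ a function of the joint type.

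### G. Proof of Proposition 2

Fix $s^n$ with $N_s\ge\ell_s$ for all $s$. The rows $(c_{s,x})_x$ are independent multinomial vectors with parameters $\ell_s$ and $W(\cdot|s)$. So the law $Q$ of $V$ depends on $W$ but not on $s^n$.

Let $Y'$ equal $V$ on acceptance and $\perp^n$ otherwise. By construction, $Y'$ and $Y^n$ have the same joint type with $s^n$. Given $s^n$, both have laws that are invariant under the permutations fixing $s^n$. These permutations act transitively on the strings of each joint type, so the two laws coincide. Thus

$$\Pr(Y^n=y\mid s^n)=\begin{cases}Q(y)\,a_y(s^n),&y\ne\perp^n,\\ Q(\perp^n)+\sum_{v\ne\perp^n}Q(v)\big(1-a_v(s^n)\big),&y=\perp^n.\end{cases} \tag{11}$$

This also holds when some $N_s<\ell_s$, since every $a_v(s^n)$ then vanishes.

Average (11) given $S_T=s_T$ and apply Lemma 3. In the perfect regime, the result does not depend on $s_T$. In the positive regime, changing $s_T$ changes it by a factor of at most $1/(1-\beta)$ if $y\ne\perp^n$. If $y=\perp^n$, the factor is at most $1+\sqrt\beta$, because

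$$\sqrt\beta\le1-\mathbb E[a_v\mid S_T]\le\sqrt\beta+\beta.$$

Since $\beta\le\min\{1/4,\varepsilon^2\}$, both factors are at most $e^\varepsilon$. The probability $\Pr(Y^n=y)$ is an average of these conditional probabilities, so (2) follows from Bayes' rule.

For the rate, $\ell_s/n\to\lambda_s$, and hence $c_{s,x}/n\to\lambda_sW(x|s)$ in probability. Also, $B_s(r)/n=b(r/n,\tau,\pi_s)+o(1)$ uniformly in $r\le n$. It follows that

$$r_x/n\to\min_s\rho_s\big(\lambda_sW(x|s)\big)$$

in $Q$-probability. By (11), the rate equals $\sum_vQ(v)\,\mathbb E[a_v]\sum_xr_x/n$. Since $\mathbb E[a_v]\to1$ uniformly in $v$, bounded convergence gives the limit $C(\tau,W)$.
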